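# Limits of the target-following framework for linear complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua's target map, built from flags of faces, is a bijection between the strictly feasible region of a symmetric cone program and the cone. We determine how far this extends to linear complementarity problems with constraint $x=\mathcal Ms+q$. The target map is injective for every $q$ if and only if certain $r\times r$ sections of $\mathcal M$ are all $P_0$-matrices, where $r$ is the rank of the cone. If the sections are $P_*(\kappa)$-matrices and a strictly feasible pair is given, the map is bijective and targets can be followed, with iteration bounds of order $(1+\kappa)\sqrt r$ times logarithmic terms. On an irreducible cone of rank at least two, injectivity for every $q$ allows the symmetric part of $\mathcal M$ one negative eigenvalue, but never two. Finally, for real symmetric matrices, we exhibit a family of problems with unique central paths that no other target map can cover, provided that the map equals the product on commuting pairs and respects one block structure.

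*Mathematics Subject Classification.* 90C33; 90C51; 17C20.

*Key words and phrases.* Symmetric cone; target map; weighted barrier; linear complementarity problem; $P_0$-matrix; target-following algorithm.

## 1. Introduction

We study the linear complementarity problem of finding $(x,s)$ with

$$x=\mathcal Ms+q,\qquad x,s\in cl(\Omega),\qquad \langle x,s\rangle=0. \tag{1.1}$$

Here $\Omega$ is the open symmetric cone of a Euclidean Jordan algebra $\mathfrak J$ of rank $r$, with identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The data are a linear transformation $\mathcal M$ of $\mathfrak J$ and a vector $q\in\mathfrak J$. The *strictly feasible region* is

$$\mathsf F(\mathcal M,q)=\{(x,s)\in\Omega^2: x=\mathcal Ms+q\}.$$

The transformation $\mathcal M$ is *monotone* if $\langle k,\mathcal Mk\rangle\ge0$ for all $k\in\mathfrak J$.

C. B. Chua [3] carried the target map of linear programming over to symmetric cones as follows. Write a *target* $w\in\Omega$ as $\sum_i\omega_ic_i$, where $(c_1,\dots,c_r)$ is a Jordan frame and $0=\omega_0<\omega_1\le\dots\le\omega_r$. For an idempotent $u$, let $\phi_u(x)$ be minus the log-determinant of the projection of $x$ onto the Peirce subalgebra $\mathfrak J_u$. The *weighted barrier* of $w$ is

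$$f_w=\sum_{i=1}^r(\omega_i-\omega_{i-1})\,\phi_{c_i+\dots+c_r}.$$

Each $(x,s)\in\Omega^2$ satisfies $s=-\nabla f_w(x)$ for exactly one $w$ [3, Theorem 6], and the *target map* is $\mathcal T(x,s)=w$. For a strictly feasible primal-dual pair of symmetric cone programs, $\mathcal T$ maps the strictly feasible region bijectively onto $\Omega$ [3, Theorem 7]. Following targets then leads to the central path in $O(\sqrt r)$ Newton steps, up to logarithmic factors [3, Theorem 11].

Such programs are monotone problems. On the orthant, however, both conclusions hold well beyond monotonicity. Our purpose is to find out how much of that generality survives on other symmetric cones.

### 1.1. The orthant revisited

When $\Omega=\mathbb R^r_{++}$, the target map is $(x_1s_1,\dots,x_rs_r)$. A square matrix $M$ is a *$P_0$-matrix* if its principal minors are nonnegative. For $\kappa\ge0$, it is a *$P_*(\kappa)$-matrix* if

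$$\sigma^TM\sigma+4\kappa\sum_i\big(\sigma_i(M\sigma)_i\big)_+\ge0\quad\text{for all }\sigma,$$

where $t_+=\max\{t,0\}$. In the theory of M. Kojima, N. Megiddo, T. Noma and A. Yoshise [11], the first class is where the target map is injective and the Newton systems are nonsingular. The second class supports interior-point algorithms with iteration bounds of order $(1+\kappa)\sqrt r$ times a logarithm.

These classes reach far from monotonicity. The upper triangular matrix with ones on the diagonal and fours above it has positive principal minors, and its symmetric part has $r-1$ negative eigenvalues.

### 1.2. Extension to symmetric cones

Let $\mathsf G$ be the identity component of the automorphism group of $\Omega$.

**Definition 1** (Oblique frame). An *oblique frame* is a tuple $(b_1,\dots,b_r)=(\mathcal Ac_1,\dots,\mathcal Ac_r)$, where $\mathcal A\in\mathsf G$ and $(c_1,\dots,c_r)$ is a Jordan frame.

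For real symmetric matrices, these are the tuples $(v_1v_1^T,\dots,v_rv_r^T)$, where $v_1,\dots,v_r$ is any basis of $\mathbb R^r$.

**Definition 2** (Section). A *section* of $\mathcal M$ is a matrix $[\langle b_i,\mathcal Mb_j\rangle]_{i,j=1}^r$ given by an oblique frame. We say that $\mathcal M$ has the *oblique $P_0$-property* if all its sections are $P_0$-matrices. The *oblique $P_*(\kappa)$-property* is defined likewise.

Our first result identifies the exact range of injectivity.

**Theorem 1** (Injectivity of target map). *For every symmetric cone and every linear transformation $\mathcal M$, the following are equivalent.*

1. *The target map is injective on $\mathsf F(\mathcal M,q)$ for every $q\in\mathfrak J$.*
2. *The Newton operator $\mathrm{Id}+\mathcal M\nabla^2f_w(x)$ is nonsingular for all $w,x\in\Omega$.*
3. *$\mathcal M$ has the oblique $P_0$-property.*

The quantitative version of this condition gives the rest of the framework. We write $\lambda_1(w)\le\dots\le\lambda_r(w)$ for the eigenvalues of $w$, and $\mu(w)$ for their mean.

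**Theorem 2** (Bijectivity and iteration bound). *Suppose that $\mathcal M$ has the oblique $P_*(\kappa)$-property and that $\mathsf F(\mathcal M,q)$ is nonempty. Then $\mathcal T:\mathsf F(\mathcal M,q)\to\Omega$ is a bijection. Given $\kappa$, a strictly feasible pair with target $w$, and any $w'\in\Omega$, Algorithm 1 takes*

$$O\left((1+\kappa)\sqrt r\left(\log\frac{2\mu(w)}{\lambda_1(w)}+\log\frac{2\mu(w')}{\lambda_1(w')}+\left|\log\frac{\mu(w)}{\mu(w')}\right|\right)\right) \tag{1.2}$$

*Newton steps to find a strictly feasible pair from which Newton's method converges to $\mathcal T^{-1}(w')$, with quadratically decreasing proximity measure.*

### 1.3. Specialization to irreducible cones

Theorems 1 and 2 read like their counterparts for the orthant. When $\mathfrak J$ is simple, as in semidefinite problems, the class they describe is much narrower. Call two elements of $cl(\Omega)$ *disjoint* if they are positive combinations of disjoint subsets of one oblique frame. For positive semidefinite matrices, this means that their ranges meet only at zero.

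**Theorem 3** (One negative eigenvalue). *Let $\mathfrak J$ be simple, of rank at least two.*

1. *$\mathcal M$ has the oblique $P_0$-property if and only if $\langle a,\mathcal Ma\rangle\ge0$ for all $a\in cl(\Omega)$ and, for all disjoint $a,a'$,*
$$\langle a,\mathcal Ma'\rangle\langle a',\mathcal Ma\rangle\le\langle a,\mathcal Ma\rangle\langle a',\mathcal Ma'\rangle .$$
2. *If $\mathcal M+\mathcal M^t$ has at least two negative eigenvalues, counted with multiplicity, then $\mathcal T$ is not injective on $\mathsf F(\mathcal M,q)$ for some $q$.*
3. *Every interior point of the set of transformations with the oblique $P_0$-property has the oblique $P_*(\kappa)$-property for some $\kappa$. This interior contains non-monotone transformations.*

One might hope that a different target map would cover all problems with a unique central path. The last theorem rules this out, without any assumption of continuity. Let $\mathbb S^r$ denote the real symmetric matrices of order $r\ge2$, and $\mathbb S^r_{++}$ the positive definite ones. Consider the transformations

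$$\mathcal M_A:S\mapsto ASA^T,\qquad\text{where } A+A^T\succ0. \tag{1.3}$$

**Theorem 4** (Other target maps).

1. *For every transformation (1.3), every $Q\in\mathbb S^r$ and every $\mu>0$, exactly one pair in $\mathsf F(\mathcal M_A,Q)$ satisfies $XS=\mu I$.*
2. *Let $\Phi:\mathbb S^r_{++}\times\mathbb S^r_{++}\to\mathbb S^r_{++}$ satisfy $\Phi(X,S)=XS$ whenever $X$ and $S$ commute. If $r\ge3$, suppose also that $\Phi$ sends pairs that are block diagonal for $\mathbb R^2\oplus\mathbb R^{r-2}$ to such block diagonal matrices. Then $\Phi$ is not injective on $\mathsf F(\mathcal M_A,Q)$ for some transformation (1.3) and some $Q$.*

### 1.4. Comparison with existing results

The weighted centers of [1, 2, 3] are developed for programs, and [2] treats targets with a prescribed flag. The interior-point maps of R. D. C. Monteiro with J.-S. Pang [13] and with P. Zanjácomo [14] are studied for monotone problems. The recent target-following method of M. E.-Nagy, Yu. Nesterov and P. R. Rigó [6] also concerns programs.

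The usual non-monotone extension of interior-point methods to symmetric cones is the Cartesian $P_*(\kappa)$ class [12]. It has one term for each simple ideal, so it reduces to the monotone class on an irreducible cone. It is contained in the oblique $P_*(\kappa)$ class, by subadditivity of $t\mapsto t_+$. Other non-monotone classes arise in the study of unique solvability [10] and of non-interior continuation [4]. We know of no earlier necessary and sufficient condition for injectivity of Chua's map on non-polyhedral complementarity problems.

Several ideas below are borrowed. Imposing a property after every cone automorphism follows M. S. Gowda and R. Sznajder [10]. Lemma 3 adapts the rank-one decomposition of J. F. Sturm and S. Zhang [16]. Lemma 4 extends an estimate of [11], and Lemma 6 is modelled on [3, Lemma 5]. A single negative eigenvalue also occurs for positive subdefinite matrices [5], which suggested Example 2. The transformations (1.3) are known examples of globally uniquely solvable problems [9].

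What makes the flag-based map tractable is Lemma 2: the conjugate of a weighted barrier has nonpositive mixed derivatives along *every* oblique frame, even one unrelated to its flag.

### 1.5. Organization of paper

Section 2 proves Theorem 1. Section 3 gives the algorithm and proves Theorem 2. Section 4 proves Theorems 3 and 4. The standard results (A1)–(A8) that we use are stated in the appendix.

## 2. Injectivity of the target map

Throughout, $\mathcal P_y$ is the quadratic representation of $y$, and $x_u=\mathcal P_ux$ for an idempotent $u$. The Peirce spaces of a Jordan frame are $\mathfrak J_{jl}$, $j\le l$.

### 2.1. Weighted barriers and their conjugates

Fix a target $w=\sum_i\omega_ic_i$ with ordered Jordan frame $\mathsf C$, and put $\delta_i=\omega_i-\omega_{i-1}\ge0$. Define

$$g_w=\omega_r\phi_e-\sum_{i=2}^r\delta_i\,\phi_{c_1+\dots+c_{i-1}} .$$

Like $f_w$, this function depends only on $w$. For $y=\sum_iy_ic_i\in\Omega$, facts (A2) and (A3) give

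$$-\nabla f_w(y)=-\nabla g_w(y)=\sum_i\frac{\omega_i}{y_i}c_i, \tag{2.1}$$

$$\nabla^2f_w(y)\big|_{\mathfrak J_{jl}}=\frac{\omega_j}{y_jy_l}\,\mathrm{Id},\qquad \nabla^2g_w(y)\big|_{\mathfrak J_{jl}}=\frac{\omega_l}{y_jy_l}\,\mathrm{Id}\qquad(j\le l). \tag{2.2}$$

The next lemma collects familiar properties of generalized power functions in the form that we need.

**Lemma 1.**

1. *The maps $-\nabla f_w$ and $-\nabla g_w$ are mutually inverse bijections of $\Omega$. At corresponding points, the Hessians are positive definite and mutually inverse.*
2. *For each $\mathcal A\in\mathsf G$ there is a target $w'$ such that $f_w\circ\mathcal A^t-f_{w'}$ is constant.*
3. *Both $f_w/\omega_1$ and $g_w/\omega_1$ are self-concordant on $\Omega$.*

*Proof.* (1) Let $\mathsf G_{\mathsf C}$ be the triangular group of (A4). For $\mathcal B\in\mathsf G_{\mathsf C}$, differentiating the identities in (A4) gives

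$$\nabla f_w(\mathcal B^{-t}x)=\mathcal B\nabla f_w(x),\qquad \nabla g_w(\mathcal Bs)=\mathcal B^{-t}\nabla g_w(s). \tag{2.3}$$

By transitivity, each of the sets $\{(x,-\nabla f_w(x))\}$ and $\{(-\nabla g_w(s),s)\}$ is a single orbit of the action $(x,s)\mapsto(\mathcal B^{-t}x,\mathcal Bs)$. Both contain $(e,w)$ by (2.1), so they coincide. The claim on Hessians follows by differentiation, since $\nabla^2f_w\succeq\omega_1\nabla^2\phi_e\succ0$.

(2) Choose $\mathcal B\in\mathsf G_{\mathsf C}$ with $\mathcal B^te=\mathcal A^te$, and let $\mathcal Q=\mathcal A\mathcal B^{-1}$. Then $\mathcal Q^te=e$, so $\mathcal Q$ is an orthogonal automorphism of $\mathfrak J$. Up to a constant, $f_w(\mathcal A^tx)$ equals $f_w(\mathcal Q^tx)=f_{\mathcal Qw}(x)$.

(3) Fix $x\in\Omega$ and $h\in\mathfrak J$, and let $t=(D^2\phi_e(x)[h,h])^{1/2}$. Then $tx\pm h\in cl(\Omega)$, so $tx_u\pm h_u\in cl(\Omega)$ for every idempotent $u$. The numbers $\nu_j$ in (A3) therefore satisfy $|\nu_j|\le t$. Summing over the terms of $f_w$ gives

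$$|D^3f_w(x)[h,h,h]|\le2t\,D^2f_w(x)[h,h].$$

Also $t^2\le D^2f_w(x)[h,h]/\omega_1$, and $f_w$ tends to infinity at the boundary of $\Omega$. Hence $f_w/\omega_1$ is self-concordant. The maps in (1) are homogeneous of degree $-1$, so they remain mutually inverse after division by $\omega_1$. Thus $g_w/\omega_1$ is the conjugate of $f_w/\omega_1$ up to a constant, and (A8) applies. ∎

### 2.2. Sign-reversing pairs

An *expansion* of $k\in\mathfrak J$ is an expression $k=\sum_i\sigma_ib_i$ in an oblique frame. Its *blocks* are the classes of $\{i:\sigma_i\neq0\}$, where $i$ and $j$ are equivalent if $\sigma_i\sigma_j>0$ and $b_i,b_j$ lie in the same simple ideal. For a block $I$, put $k_I=\sum_{i\in I}\sigma_ib_i\neq 0$.

The expansion is *adapted* to $s\in\Omega$ if $s$ is a positive combination of $b_1,\dots,b_r$. An adapted expansion with $s=\sum_ib_i$ always exists: apply $\mathcal P_{s^{1/2}}$ to a spectral decomposition of $\mathcal P_{s^{-1/2}}k$.

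**Definition 3** (Sign-reversing pair). A pair $(h,k)\in\mathfrak J^2$ is *sign-reversing* if $k\ne0$ and $k$ has an expansion with $\sigma_i\langle h,b_i\rangle<0$ whenever $\sigma_i\ne0$.

By (A6), $\mathcal M$ has the oblique $P_0$-property if and only if no pair $(\mathcal Mk,k)$ is sign-reversing.

**Lemma 2** (Signs of mixed derivatives). *Let $w$ be any target, and take an expansion of $k$ adapted to $s\in\Omega$. Then $\langle k_I,\nabla^2g_w(s)k_J\rangle\ge0$ for all blocks $I,J$, with strict inequality when $I=J$.*

*Proof.* The case $I=J$ is positive definiteness. By (A3), there are $y_2,\dots,y_r\in\mathfrak J$ with

$$\nabla^2g_w(s)=\omega_r\mathcal P_s^{-1}-\sum_{l=2}^r\delta_l\mathcal P_{y_l}.$$

Write $b_i=\mathcal A\tilde c_i$ and $s=\mathcal Az$, where $z$ is a positive combination of the Jordan frame $(\tilde c_i)$. For $i\ne j$, facts (A1) and (A2) give

$$\langle b_i,\mathcal P_s^{-1}b_j\rangle=\langle\tilde c_i,\mathcal P_z^{-1}\tilde c_j\rangle=0.$$

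Each $\mathcal P_{y_l}$ preserves $cl(\Omega)$ and the simple ideals. So $\langle b_i,\nabla^2g_w(s)b_j\rangle\le0$, with equality if $b_i$ and $b_j$ lie in different ideals. Two distinct blocks in the same ideal have coefficients of opposite signs, and the lemma follows. ∎

Lemma 2 controls whole blocks. The next lemma passes from blocks to single terms.

**Lemma 3** (Equalization). *Given $h\in\mathfrak J$ and an expansion of $k$, there is an expansion $k=\sum_i\sigma'_ib'_i$ with the same sign pattern such that*

$$\sigma_i'\langle h,b_i'\rangle=\langle h,k_I\rangle/|I|\quad\text{for every original block $I$ and every } i\in I.$$

*In particular, $(h,k)$ is sign-reversing if $k\ne0$ and $\langle h,k_I\rangle<0$ for all blocks $I$.*

*Proof.* Write $b_i=\mathcal A\tilde c_i$. Composing $\mathcal A$ with a quadratic representation rescales the $b_i$ by arbitrary positive factors, so we may assume $\sigma_i\in\{0,1,-1\}$. Then $k_I=\pm\mathcal Au$ with $u=\sum_{i\in I}\tilde c_i$, and $\mathfrak J_u$ is simple by (A5).

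The function $c\mapsto\langle h,\mathcal Ac\rangle$ has mean $m=\langle h,\mathcal Au\rangle/|I|$ over any Jordan frame of $\mathfrak J_u$. The primitive idempotents of $\mathfrak J_u$ form a connected set, so the function equals $m$ at one of them, say $c$. If $c\neq u$, its mean over a Jordan frame of $\mathfrak J_{u-c}$ is again $m$, and we repeat the argument there. This produces a Jordan frame of $\mathfrak J_u$ on which the function is constant. Substitute it for $(\tilde c_i)_{i\in I}$, and do the same for every block. ∎

**Proposition 1.** *If two distinct pairs $(x,s),(x',s')\in\Omega^2$ have the same target, then $(x'-x,s'-s)$ is sign-reversing. So is $(-\nabla^2g_w(s)k,\,k)$, for all $w,s\in\Omega$ and $k\ne0$.*

*Proof.* In an expansion of $k$ adapted to $s$, Lemma 2 gives $\langle k_I,\nabla^2g_w(s)k\rangle>0$ for every block. Lemma 3 then proves the second claim.

For the first claim, let $w$ be the common target and let $k=s'-s$. By Lemma 1, $x=-\nabla g_w(s)$ and $x'=-\nabla g_w(s')$, so $k\ne0$. Expand $k=\sum_i\sigma_ib_i$ with $s=\sum_ib_i$. This one expansion is adapted to every point $s+tk$ with $0\le t\le1$. Hence, for every block,

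$$\langle x'-x,k_I\rangle=-\int_0^1\langle k_I,\nabla^2g_w(s+tk)k\rangle\,dt<0,$$

and Lemma 3 applies again. ∎

### 2.3. Proof of Theorem 1

Assume (3). Two distinct strictly feasible pairs differ by a pair $(\mathcal Mk,k)$, so Proposition 1 gives (1). Suppose that $h+\mathcal M\nabla^2f_w(x)h=0$. Put $s=-\nabla f_w(x)$ and $k=-\nabla^2f_w(x)h$. Then $\mathcal Mk=h=-\nabla^2g_w(s)k$. Proposition 1 forces $k=0$, so $h=0$ and (2) holds.

Now assume that (3) fails, so some section $M$ has a negative principal minor $\det M_I$. For $D=\operatorname{diag}(d_1,\dots,d_r)$ with $d_j\ge0$,

$$\det(\mathrm{Id}+D^{1/2}MD^{1/2})=\sum_{J\subseteq\{1,\dots,r\}}\det M_J\prod_{j\in J}d_j.$$

This is negative when $d_j$ is a large constant on $I$ and zero elsewhere. By continuity it is negative for some positive $d_1,\dots,d_r$. After rescaling the oblique frame $(\mathcal Ac_i)$ that defines $M$, we may thus assume $\det(\mathrm{Id}+M)<0$.

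Let $\Pi$ be the orthogonal projector onto the span of $c_1,\dots,c_r$. Sylvester's determinant identity gives

$$\det(\mathrm{Id}+\mathcal M\mathcal A\Pi\mathcal A^t)=\det(\mathrm{Id}+M)<0.$$

For $\tau>1$, let $w_\tau=\sum_i\tau^{2i}c_i$. By (2.2), $\nabla^2f_{w_\tau}(w_\tau^{1/2})$ acts on $\mathfrak J_{jl}$ as multiplication by $\tau^{j-l}$. It therefore tends to $\Pi$ as $\tau\to\infty$. By Lemma 1(2), $\mathcal A\nabla^2f_{w_\tau}(w_\tau^{1/2})\mathcal A^t$ is also the Hessian of a weighted barrier at some point. Consequently there are $w,x_0\in\Omega$ with

$$\det(\mathrm{Id}+\mathcal M\nabla^2f_w(x_0))<0.$$

Consider $\Psi(x)=x+\mathcal M\nabla f_w(x)$ on $\Omega$. Its Jacobian determinant is negative at $x_0$. It tends to $1$ along $tx_0$ as $t\to\infty$, because the Hessian is homogeneous of degree $-2$. So the determinant vanishes somewhere, and (2) fails.

By (A7), there are also $x\ne x'$ with $\Psi(x)=\Psi(x')=:q$. The pairs $(x,-\nabla f_w(x))$ and $(x',-\nabla f_w(x'))$ both lie in $\mathsf F(\mathcal M,q)$ and have target $w$. Thus (1) fails. ∎

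**Remark 1.** On the orthant, the Hessians of the unweighted barrier are already all the positive diagonal matrices. The proof then shows that uniqueness of central points for every $q$ implies uniqueness for every target. By Theorem 4, this implication is false for $\mathbb S^r$.

## 3. A target-following algorithm

Let $\mathsf L=\{(\mathcal Mk,k):k\in\mathfrak J\}$. The oblique $P_*(\kappa)$-property says that

$$\langle h,k\rangle+4\kappa\sum_i\big(\sigma_i\langle h,b_i\rangle\big)_+\ge0 \tag{3.1}$$

for all $(h,k)\in\mathsf L$ and all expansions of $k$. This section uses only (3.1) and $\dim\mathsf L=\dim\mathfrak J$. It therefore also applies to the programs of [3], with $\kappa=0$. Put $\theta=1+2\kappa$.

### 3.1. Approximating weighted centers

For $s,w\in\Omega$, let $\mathcal H=\nabla^2g_w(s)$, and write $\|k\|_{\mathcal H}^2=\langle k,\mathcal Hk\rangle$ and $\|p\|_*^2=\langle p,\mathcal H^{-1}p\rangle$. Our proximity measure is

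$$d(x,s;w)=\omega_1^{-1/2}\,\|x+\nabla g_w(s)\|_* .$$

By Lemma 1, this is the local distance, for $f_w/\omega_1$, from $-\nabla g_w(s)$ to $x$. So $d(x,s;w)<1$ implies $x\in\Omega$. The Newton step $(h,k)$ is defined by

$$(h,k)\in\mathsf L,\qquad h+\mathcal Hk=-x-\nabla g_w(s). \tag{3.2}$$

**Lemma 4.** *Every $(h,k)\in\mathsf L$ satisfies*

$$\|h\|_*^2+\|k\|_{\mathcal H}^2\le\theta\,\|h+\mathcal Hk\|_*^2 .$$

*Hence (3.2) has a unique solution.*

*Proof.* Let $p=h+\mathcal Hk$. Take an expansion of $k$ adapted to $s$, and let $k'$ be the sum of those $k_I$ with $\langle h,k_I\rangle>0$. Lemma 2 gives $\langle k',\mathcal Hk\rangle\ge\|k'\|_{\mathcal H}^2$. Therefore

$$\langle h,k'\rangle\le\|p\|_*\|k'\|_{\mathcal H}-\|k'\|_{\mathcal H}^2\le\tfrac14\|p\|_*^2 .$$

Applying (3.1) to the expansion supplied by Lemma 3 yields

$$\langle h,k\rangle\ge-4\kappa\langle h,k'\rangle\ge-\kappa\|p\|_*^2.$$

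The inequality now follows from $\|p\|_*^2=\|h\|_*^2+2\langle h,k\rangle+\|k\|_{\mathcal H}^2$. It shows that $(h,k)\mapsto p$ is injective on $\mathsf L$, hence bijective onto $\mathfrak J$. ∎

**Lemma 5.** *If $d:=d(x,s;w)\le1/(4\theta)$, then the Newton step satisfies $(x+h,s+k)\in\Omega^2$ and*

$$d(x+h,s+k;w)\le\tfrac{16}9\theta d^2\le\frac1{9\theta}.$$

*Proof.* Let $F=g_w/\omega_1$, and let $\rho$ be the local norm of $k$ for $F$ at $s$. Lemma 4 gives $\rho\le\sqrt\theta\,d\le1/4$, so $s+k\in\Omega$. By (3.2), the new proximity is the dual local norm at $s+k$ of

$$\nabla F(s+k)-\nabla F(s)-\nabla^2F(s)k.$$

By (A8), this norm is at most

$$\frac1{1-\rho}\int_0^1\big((1-t\rho)^{-2}-1\big)\rho\,dt=\frac{\rho^2}{(1-\rho)^2}\le\tfrac{16}9\theta d^2.$$

As this is less than $1$, we also have $x+h\in\Omega$. ∎

### 3.2. Choice of targets

For $\alpha\in(0,1)$, call $w\to w'$ an *$\alpha$-step* if the two targets have nondecreasing weights in a common ordered Jordan frame and

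$$\frac1{\omega_1}\sum_i\frac{(\omega_i'-\omega_i)^2}{\omega_i}\le\alpha^2 .$$

**Lemma 6.** *If $w\to w'$ is an $\alpha$-step, then $d(x,s;w')\le(d(x,s;w)+\alpha)/(1-\alpha)$.*

*Proof.* By (2.3), both proximities are invariant under the triangular group of the common frame. We may therefore assume $s=e$. In Peirce components, (2.1) and (2.2) give

$$d(x,e;w)^2=\frac1{\omega_1}\sum_{j\le l}\frac{\|(x-w)_{jl}\|^2}{\omega_l}.$$

In the norm on the right, $w'-w$ has length at most $\alpha$. Moreover $\omega'_i\ge(1-\alpha)\omega_i$ for all $i$. The triangle inequality completes the proof. ∎

**Lemma 7.** *A target $w$ with $\mu=\mu(w)$ can be joined to $\mu e$, in either direction, by $O(\alpha^{-1}\sqrt r\log(2\mu/\omega_1))$ $\alpha$-steps.*

*Proof.* Keep the frame of $w$, and use the coordinates $v_i=\sqrt{\omega_i}$. Two nondecreasing positive vectors with $\|v'-v\|\le\frac\alpha3\min\{v_1,v_1'\}$ give an $\alpha$-step in both directions, since $v_i+v_i'\le3\min\{v_i,v_i'\}$.

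Let $v(t)=(1-t)v+t\sqrt\mu\,\mathbf 1$ and $\varepsilon=v_1/\sqrt\mu$. Then $\|\dot v(t)\|\le\sqrt{2r\mu}$. The entry $v_1(t)$ is nondecreasing in $t$ and is at least $\sqrt\mu\,(t+\varepsilon)/2$. So the condition above holds whenever $t+\varepsilon$ grows by a factor of at most $1+\alpha/(9\sqrt r)$. Going from $t=0$ to $t=1$ in this way takes $O(\alpha^{-1}\sqrt r\log(1+1/\varepsilon))$ steps. ∎

**Algorithm 1.** *Given $\kappa$, a strictly feasible pair $(x,s)$ and a target $w'$.*

1. *Set $w=\mathcal T(x,s)$ and $\alpha=1/(9\theta)$.*
2. *Join $w$ to $\mu(w)e$, then to $\mu(w')e$, then to $w'$, by $\alpha$-steps. Use Lemma 7 for the first and last parts. In the middle part, multiply or divide the target by $1+\alpha/\sqrt r$, shortening the last step as needed.*
3. *For each successive target, solve (3.2) and replace $(x,s)$ by $(x+h,s+k)$.*

### 3.3. Analysis of algorithm

*Proof of Theorem 2.* A sign-reversing pair violates (3.1), so $\mathcal T$ is injective on the strictly feasible region by Proposition 1.

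The number of targets in Algorithm 1 is bounded by (1.2). The initial proximity is zero. If the proximity is at most $1/(9\theta)$ before a change of target, then Lemma 6 bounds it by $1/(4\theta)$ afterwards. By Lemma 5, the Newton step is strictly feasible and restores the bound $1/(9\theta)$. The algorithm thus ends with $d(x,s;w')\le1/(9\theta)$.

Continue with Newton steps for the fixed target $w'$, obtaining pairs $(x_j,s_j)$ with proximities $d_j$. Lemma 5 gives $d_{j+1}\le\frac{16}9\theta d_j^2\le\frac49d_j$. Hence the numbers $\rho_j=\sqrt\theta\,d_j\le1/4$ are summable. By (A8), in the order defined by the cone,

$$(1-\rho_j)s_j\preceq s_{j+1}\preceq(1+\rho_j)s_j.$$

So $s_j$ converges to some $s_\infty\in\Omega$. Since $d_j\to0$, we get $x_j\to-\nabla g_{w'}(s_\infty)\in\Omega$. The limit pair is strictly feasible and has target $w'$, which proves surjectivity. ∎

**Example 1.** Let $a\in\Omega$ and $\mathcal Ms=\langle a,s\rangle e$. This transformation is not monotone unless $a$ is a multiple of $e$. In any expansion of $k$, the numbers $\gamma_i=\langle a,b_i\rangle/\langle e,b_i\rangle$ lie in $[\lambda_1(a),\lambda_r(a)]$, and

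$$\sum_i\gamma_i\sigma_i\langle\mathcal Mk,b_i\rangle=\langle a,k\rangle^2\ge0.$$

Thus (3.1) holds with $1+4\kappa=\lambda_r(a)/\lambda_1(a)$.

## 4. Limits on irreducible cones

### 4.1. The number of negative eigenvalues

In this subsection $\mathfrak J$ is simple and $r\ge2$, so an expansion has at most two blocks. By Lemma 3, a pair $(h,k)$ with $k\neq0$ is sign-reversing if and only if $k=a-a'$ for disjoint $a,a'$ such that

$$\langle h,a\rangle<0\ \text{ unless }a=0,\qquad \langle h,a'\rangle>0\ \text{ unless }a'=0. \tag{4.1}$$

**Example 2.** Fix a unit vector $k_0$ orthogonal to $e$. It has eigenvalues of both signs. Define

$$\mathcal M_0k=k-\langle k_0,k\rangle k_0+\langle k_0,k\rangle e-\langle e,k\rangle k_0 .$$

Then $\langle k,\mathcal M_0k\rangle=\|k\|^2-\langle k_0,k\rangle^2$ and $\mathcal M_0k_0=e$.

Let $\mathcal M$ be close enough to $\mathcal M_0$. Every unit vector $k$ with $\langle k,\mathcal Mk\rangle<0$ is then close to $\pm k_0$, so $k\notin\pm cl(\Omega)$ and $\mathcal Mk\in\pm\Omega$. In any expansion of such a $k$, the $\sigma_i$ take both signs, while the $\langle\mathcal Mk,b_i\rangle$ all have the same sign. Hence no pair $(\mathcal Mk,k)$ is sign-reversing.

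For small $\varepsilon>0$, the non-monotone transformation $\mathcal M_0-\varepsilon\,\mathrm{Id}$ is therefore interior to the oblique $P_0$ class.

*Proof of Theorem 3.* (1) Pairs $(\mathcal Mk,k)$ satisfying (4.1) with $a=0$ or $a'=0$ exist exactly when the first condition fails. So assume that the first condition holds. For nonzero disjoint $a,a'$, let

$$E=\begin{pmatrix}\langle a,\mathcal Ma\rangle&\langle a,\mathcal Ma'\rangle\\ \langle a',\mathcal Ma\rangle&\langle a',\mathcal Ma'\rangle\end{pmatrix}.$$

If (4.1) holds with $h=\mathcal M(a-a')$, then $E$ reverses both signs of $(1,-1)$. By (A6), $\det E<0$.

Conversely, if $\det E<0$, then (A6) gives $\sigma\ne0$ with $\sigma_i(E\sigma)_i<0$ on its support. The first condition forces $\sigma_1\sigma_2<0$. So $(\mathcal Mk,k)$ is sign-reversing for $k=\sigma_1a+\sigma_2a'$.

(2) There is a plane on whose unit circle $\langle k,\mathcal Mk\rangle<0$. Let $k=k_+-k_-$ be the spectral decomposition into positive and negative parts. The function $k\mapsto\langle\mathcal Mk,k_++k_-\rangle$ is continuous and odd, so it vanishes at some point $k$ of the circle. At that point,

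$$\langle\mathcal Mk,k_+\rangle=-\langle\mathcal Mk,k_-\rangle=\tfrac12\langle k,\mathcal Mk\rangle<0.$$

Thus (4.1) holds, and Theorem 1 gives the claim.

(3) Example 2 proves the second assertion. For the first, let $\mathcal M$ be an interior point. Choose $\varepsilon>0$ so that every transformation within operator-norm distance $\varepsilon$ of $\mathcal M$ has the oblique $P_0$-property. Using rank-one perturbations, we see that

$$\text{no pair $(h,k)$ with $\|k\|=1$ and $\|h-\mathcal Mk\|\le\varepsilon$ is sign-reversing.} \tag{4.2}$$

Part (1), applied to $\mathcal M-\varepsilon\,\mathrm{Id}$, gives $\langle k,\mathcal Mk\rangle\ge\varepsilon$ for unit vectors in $\pm cl(\Omega)$. By compactness, there is $\beta>0$ such that every unit vector with $\langle k,\mathcal Mk\rangle\le0$ has $\lambda_r(k)\ge\beta$ and $\lambda_1(k)\le-\beta$.

It suffices to check (3.1) for $\|k\|=1$, $h=\mathcal Mk$ and $\gamma:=-\langle h,k\rangle>0$. Group the terms of an expansion by sign to write $k=a-a'$. Since $a\succeq k$ and $a'\succeq-k$, both $a$ and $a'$ have trace at least $\beta$. As (4.1) fails, we may assume $\langle h,a\rangle\ge0$, replacing $k$ by $-k$ if necessary.

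Let $t_0=\min\{\varepsilon,\gamma/2\}/\sqrt r$, and let $h_t=h-te$ for $0\le t\le t_0$. Then $\langle h_t,k\rangle\le-\gamma/2$. Suppose that $\langle h_{t_0},a\rangle<0$. By continuity, $-\gamma/2<\langle h_t,a\rangle<0$ for some $t$, and then

$$\langle h_t,a'\rangle=\langle h_t,a\rangle-\langle h_t,k\rangle>0.$$

This contradicts (4.2). So $\langle h,a\rangle\ge t_0\operatorname{tr}a$, and since $\gamma\le\|\mathcal M\|$,

$$\sum_i\big(\sigma_i\langle h,b_i\rangle\big)_+\ge\langle h,a\rangle\ge\frac{\beta\gamma}{\sqrt r}\min\left\{\frac{\varepsilon}{\|\mathcal M\|},\frac12\right\}.$$

This proves (3.1) with a constant $\kappa$ that does not depend on $k$ or on the expansion. ∎

**Remark 2.** It matters that the barrier is placed on $x$. In Example 2, $\mathcal M_0$ is nonsingular, and so is $\mathcal M=\mathcal M_0-\varepsilon\,\mathrm{Id}$ for small $\varepsilon>0$. The element $a=\mathcal Mk_0$ lies in $\Omega$ and has $\langle a,\mathcal M^{-1}a\rangle=-\varepsilon$. So $\mathcal T(x,s)$ is bijective on every nonempty $\mathsf F(\mathcal M,q)$, while $\mathcal T(s,x)$ fails to be injective on one of them.

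### 4.2. Other target maps

The next lemma shows that a noncommuting pair shares a feasible region with a commuting pair of any prescribed product.

**Lemma 8.** *Let $X,S,W\in\mathbb S^2_{++}$ with $XS\ne SX$. There are commuting $X',S'\in\mathbb S^2_{++}$ with $X'S'=W$, and a matrix $A$ with $A+A^T\succ0$, such that*

$$X-X'=A(S-S')A^T.$$

*Proof.* In a suitable orthonormal basis,

$$W=\begin{pmatrix}\omega_1&0\\0&\omega_2\end{pmatrix},\qquad X=\begin{pmatrix}x_1&\xi\\ \xi&x_2\end{pmatrix},\qquad S=\begin{pmatrix}s_1&\eta\\ \eta&s_2\end{pmatrix}.$$

We try $X'=\operatorname{diag}(z_1,z_2)$ and $S'=\operatorname{diag}(\omega_1/z_1,\omega_2/z_2)$. Let $H=X-X'$ and $K=S-S'$, with diagonal entries $h_i$ and $k_i$. For $\tau>0$, the condition $h_ik_i=-\tau$ reads

$$s_iz_i^2-(x_is_i+\omega_i+\tau)z_i+x_i\omega_i=0.$$

This equation has two positive roots, one on each side of $x_i$. As $\tau\to\infty$, the smaller root tends to zero and the larger is asymptotic to $\tau/s_i$.

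Choose the smaller root for one index and the larger root for the other, so that $h_1h_2<0$. Let $D=\operatorname{diag}(|h_1|^{1/2},|h_2|^{1/2})$, $p=|h_1h_2|^{1/2}$ and $\epsilon=\operatorname{sgn}h_1$. Then

$$\widehat H=D^{-1}HD^{-1}=\begin{pmatrix}\epsilon&\xi/p\\ \xi/p&-\epsilon\end{pmatrix},\qquad \widehat K=DKD=\begin{pmatrix}-\epsilon\tau&\eta p\\ \eta p&\epsilon\tau\end{pmatrix}$$

are nonzero and traceless. Conjugation by the rotation $R_\vartheta$ turns the plane of traceless symmetric matrices through the angle $2\vartheta$. So unless $\widehat K$ is a negative multiple of $\widehat H$, we have $\widehat H=\lambda^2R_\vartheta\widehat KR_\vartheta^T$ with $\lambda>0$ and $|\vartheta|<\pi/2$. In that case $A=\lambda DR_\vartheta D$ satisfies $AKA^T=H$ and $A+A^T=2\lambda\cos\vartheta\,D^2\succ0$.

The exceptional case is $\xi=-\eta|h_1h_2|/\tau$. Suppose that it occurs for every $\tau$ and for both choices of roots. Letting $\tau\to\infty$ gives $\xi=-\eta x_1/s_2$ and $\xi=-\eta x_2/s_1$. Then both off-diagonal entries of $XS$ vanish. So $XS$ is symmetric, contrary to $XS\ne SX$. ∎

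*Proof of Theorem 4.* (1) We show that $\Gamma(S)=\mu S^{-1}-ASA^T$ is a bijection from $\mathbb S^r_{++}$ onto $\mathbb S^r$.

Suppose $\Gamma(S)=\Gamma(S')$, and let $K=S'-S$. Write $S=GG^T$ and $S'=G\Lambda G^T$ with $\Lambda$ diagonal. With $V=G^{-T}\Lambda^{-1/2}G^{-1}\succ0$ we have $S^{-1}-S'^{-1}=VKV$. Hence $BKB^T=-\mu K$ for $B=V^{-1}A$. The eigenvalues of $B$ have positive real parts, because $A+A^T\succ0$. No product of two of them is a negative real number, so $K=0$. Thus $\Gamma$ is injective, and its image is open by invariance of domain.

If $v$ is a unit eigenvector for $\lambda_r(S)$, then

$$v^T\Gamma(S)v\le\mu/\lambda_r(S)-\lambda_r(S)\,(v^TAv)^2.$$

So a bound on $\Gamma(S)$ bounds $S$, and then also $S^{-1}$. The image of $\Gamma$ is therefore closed, and it equals $\mathbb S^r$.

(2) Take noncommuting $X_0,S_0\in\mathbb S^2_{++}$, and let $(X,S)=(X_0\oplus I,S_0\oplus I)$. By hypothesis $\Phi(X,S)=W_0\oplus W_1$. Apply Lemma 8 to $X_0,S_0,W_0$ to obtain $X_0',S_0',A_0$. Put

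$$X'=X_0'\oplus W_1^{1/2},\quad S'=S_0'\oplus W_1^{1/2},\quad A=A_0\oplus I,\quad Q=X-ASA^T.$$

Both $(X,S)$ and $(X',S')$ lie in $\mathsf F(\mathcal M_A,Q)$. They are distinct, since only the second pair commutes. Finally, $\Phi(X',S')=X'S'=\Phi(X,S)$. ∎

## 5. Conclusion

For problems of the form (1.1), the flag-based target map is injective for every $q$ exactly when all sections of $\mathcal M$ are $P_0$-matrices. On an irreducible cone of rank at least two, this leaves room for one negative eigenvalue of the symmetric part and no more. On the interior of that class, bijectivity and target-following hold for every strictly feasible problem. For real symmetric matrices, no map satisfying the hypotheses of Theorem 4 covers all problems with a unique central path.

We have not characterized surjectivity on the boundary of the class, or injectivity on affine sets that are not graphs over $s$. We also do not claim that the dependence on $\kappa$ in (1.2) is optimal.

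## References

[1] C. B. Chua. A new notion of weighted centers for semidefinite programming. *SIAM J. Optim.*, 16:1092–1109, 2006.

[2] C. B. Chua. T-algebras and linear optimization over symmetric cones. Research report, Nanyang Technological University, 2008.

[3] C. B. Chua. Target-following framework for symmetric cone programming. Research report, Nanyang Technological University, January 2011.

[4] C. B. Chua and P. Yi. A continuation method for nonlinear complementarity problems over symmetric cones. *SIAM J. Optim.*, 20:2560–2583, 2010.

[5] J.-P. Crouzeix, A. Hassouni, A. Lahlou, and S. Schaible. Positive subdefinite matrices, generalized monotonicity, and linear complementarity problems. *SIAM J. Matrix Anal. Appl.*, 22:66–85, 2000.

[6] M. E.-Nagy, Yu. Nesterov, and P. R. Rigó. Multiconic optimization for symmetric cones and hyperbolic coupling. arXiv:2605.12658, 2026.

[7] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

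[8] M. Fiedler and V. Pták. Some generalizations of positive definiteness and monotonicity. *Numer. Math.*, 9:163–172, 1966.

[9] M. S. Gowda, Y. Song, and G. Ravindran. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra Appl.*, 370:355–368, 2003.

[10] M. S. Gowda and R. Sznajder. Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras. *Math. Oper. Res.*, 31:109–123, 2006.

[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Comput. Sci. 538, Springer, 1991.

[12] Z. Luo and N. Xiu. Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. *Sci. China Ser. A*, 52:1769–1784, 2009.

[13] R. D. C. Monteiro and J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Math. Oper. Res.*, 23:39–60, 1998.

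[14] R. D. C. Monteiro and P. Zanjácomo. General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems. *Math. Oper. Res.*, 25, 2000.

[15] Yu. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[16] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28:246–267, 2003.

## Appendix A. Standard results

### A.1. Euclidean Jordan algebras

The following facts are from [7, Chapters II–IV and VI]. Statements made there for simple algebras are applied in each simple ideal.

**(A1)** The group $\mathsf G$ is closed under adjoints, preserves each simple ideal, and contains $\mathcal P_y$ for $y\in\Omega$. For $\mathcal A\in\mathsf G$ we have $\mathcal P_{\mathcal Ay}=\mathcal A\mathcal P_y\mathcal A^t$. Elements of $\mathsf G$ that fix $e$ are orthogonal automorphisms of $\mathfrak J$. For every $y\in\mathfrak J$, $\mathcal P_y$ maps $cl(\Omega)$ and each simple ideal into itself.

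**(A2)** A Jordan frame gives an orthogonal decomposition $\mathfrak J=\bigoplus_{j\le l}\mathfrak J_{jl}$, with $\mathfrak J_{jj}=\mathbb Rc_j$ and $\|c_j\|=1$. For $y=\sum_iy_ic_i$, the operator $\mathcal P_y$ acts on $\mathfrak J_{jl}$ as multiplication by $y_jy_l$.

**(A3)** For $x\in\Omega$ and an idempotent $u$, we have $\nabla\phi_u(x)=-x_u^{-1}$ and $\nabla^2\phi_u(x)=\mathcal P_{x_u^{-1}}$, with inverses taken in $\mathfrak J_u$. The second and third derivatives of $\phi_u$ along $h$ are $\sum_j\nu_j^2$ and $-2\sum_j\nu_j^3$, where the $\nu_j$ are the eigenvalues of $\mathcal P_{x_u^{-1/2}}h_u$ in $\mathfrak J_u$.

**(A4)** Each ordered Jordan frame $\mathsf C$ has a triangular group $\mathsf G_{\mathsf C}\subseteq\mathsf G$, whose adjoints form the triangular group of the reversed frame. Both groups act transitively on $\Omega$. For $\mathcal B\in\mathsf G_{\mathsf C}$ and each $i$, the functions

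$$\phi_{c_1+\dots+c_i}\circ\mathcal B-\phi_{c_1+\dots+c_i}\qquad\text{and}\qquad\phi_{c_i+\dots+c_r}\circ\mathcal B^t-\phi_{c_i+\dots+c_r}$$

are constant [7, Section VI.3].

**(A5)** Every primitive idempotent lies in a simple ideal. If a nonzero idempotent $u$ lies in a simple ideal, then $\mathfrak J_u$ is simple. The primitive idempotents of a simple algebra form a connected set.

### A.2. Matrices, degree and self-concordance

**(A6)** A square matrix $M$ is a $P_0$-matrix if and only if every $\sigma\ne0$ has an index $i$ with $\sigma_i\ne0$ and $\sigma_i(M\sigma)_i\ge0$ [8].

**(A7)** The Jacobian determinant of an injective $C^1$ map from a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ cannot take both signs. Indeed, the local Brouwer degree of such a map is constant, and it equals the sign of the Jacobian determinant at regular points.

**(A8)** Call $F$ *self-concordant* on $\Omega$ if it has positive definite Hessian, tends to infinity at the boundary, and satisfies $|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2}$. If $\rho=\langle k,\nabla^2F(s)k\rangle^{1/2}<1$, then $s+k\in\Omega$ and

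$$(1-\rho)^2\nabla^2F(s)\preceq\nabla^2F(s+k)\preceq(1-\rho)^{-2}\nabla^2F(s).$$

The conjugate $y\mapsto\sup_s\{-\langle y,s\rangle-F(s)\}$ is self-concordant on $-\nabla F(\Omega)$ [15, Theorems 2.1.1 and 2.4.1].
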